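# Centering can cost exactly one observation without normality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $\mathcal S_n$ and $\mathbf S_n$ be the sample covariance matrices, with and without empirical centering, of $n$ independent and identically distributed (i.i.d.) vectors in $\mathbb R^p$. For a centered normal population, $n\mathcal S_n$ and $(n-1)\mathbf S_{n-1}$ have the same distribution. It is proved that, for every fixed $n\ge2$ and every $p$, this identity also holds for some non-normal populations. They are small perturbations of a normal law in one direction, and any finite number of their odd cumulants can be prescribed in a neighborhood of zero. Under finite variance, the identity does force normality if the population is symmetric, if it holds for two sample sizes, or if $p\ge2$ and the coordinates are i.i.d. It is also proved that a continuous statistic has the same expectation at the two matrices, for all finitely supported populations with mean zero, if and only if it is a linear combination of minors.

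*MSC:* 62E10; 62H10; 60B20

*Keywords:* Sample covariance matrix; Substitution principle; Characterization of the normal law; Identically distributed quadratic forms

## 1. Introduction

Let $\mathbf s_1,\mathbf s_2,\dots$ be i.i.d. random vectors in $\mathbb R^p$. Fix $n\ge2$, and write $N=n-1$ and $\bar{\mathbf s}=\frac1n\sum_{j=1}^n\mathbf s_j$. Statistical procedures are based on the first of the matrices
$$\mathcal S_n=\frac1n\sum_{j=1}^n(\mathbf s_j-\bar{\mathbf s})(\mathbf s_j-\bar{\mathbf s})^T,\qquad \mathbf S_n=\frac1n\sum_{j=1}^n\mathbf s_j\mathbf s_j^T,$$
while most of random matrix theory concerns the second. For a centered normal population one passes between them by the classical identity
$$n\mathcal S_n\overset d=N\mathbf S_N.\tag{1.1}$$
We call a population *$n$-exact* if it satisfies (1.1). For such a population every distributional result on the uncentered matrix, about eigenvalues or eigenvectors, transfers to the centered one with no error.

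For other populations the two matrices have been compared asymptotically. The usual model is $\mathbf s_j=\mathbf T^{1/2}\mathbf x_j$, where $\mathbf x_j$ has i.i.d. coordinates and $p/n$ tends to a positive constant. When $\mathbf T=\mathbf I$, the extreme eigenvalues have the same limits ([7], [14]). Pan [9] noted that (1.1) transfers the Tracy–Widom law in the normal case. He proved in general that centering shifts the mean in the central limit theorem for linear spectral statistics, but not for the corresponding eigenvector statistics. Zheng, Bai and Yao [15] showed that the shift amounts to replacing $n$ by $n-1$, and called this the substitution principle. Thus (1.1) survives in the limit for a large class of populations, and one may ask whether normality is needed for it to hold exactly.

The closest exact results concern a different condition, namely that $n\mathcal S_n$ has the $\chi^2_{n-1}$ law when $p=1$. Whether this characterizes normality was asked by Kagan, Linnik and Rao [8, p. 466]; see [2] for the history. It does so for $n=2$ and for symmetric laws [11], for two sample sizes ([12], [1]), and for infinitely divisible laws [3]. In (1.1) the common law is not prescribed. For $n=2$ and $p=1$ the equation is a relative of one studied by Puri and Rubin [10]. We know of no earlier treatment of (1.1) as a condition on the population.

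Our main result is that (1.1) fails to characterize normality at every sample size. Denote by $\kappa_j$ the $j$th cumulant.

**Theorem 1.** *Let $n\ge2$ and let $d\ge3$ be odd. There is $\varepsilon_0=\varepsilon_0(n,d)>0$ such that, for any $c_3,c_5,\dots,c_d\in[-\varepsilon_0,\varepsilon_0]$, there exists a real random variable $X$ with the following properties.*

(a) *$EX=0$, $EX^2=1$ and $\kappa_j=c_j$ for $j=3,5,\dots,d$. The law of $X$ is not symmetric, and hence not normal.*

(b) *$X$ has a smooth log-concave density, which lies between $1/2$ and $2$ times a normal density.*

(c) *For every $p\ge1$ and every non-negative definite $\mathbf T$, the population $\mathbf T^{1/2}(X,g_2,\dots,g_p)^T$ is $n$-exact. Here $g_2,\dots,g_p$ are independent standard normal variables, independent of $X$.*

These examples are asymmetric, depend on $n$, and have a single non-normal direction. The next theorem accounts for each of these features.

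**Theorem 2.** *Suppose that the population is $n$-exact and has finite second moments. Then it has mean zero and finite moments of all orders, and the following conclusions hold.*

(a) *If $p=1$ and the variance is one, each even cumulant is a polynomial, depending only on $n$ and its order, in the odd cumulants of lower order. Moreover $\kappa_4=0$ and $\kappa_3^2\le3/(n-1)$.*

(b) *The population is normal if it is symmetric, or if it is also $n'$-exact for some $n'\ne n$, or if the common law in (1.1) is a central Wishart law with $N$ degrees of freedom.*

(c) *If $n\ge3$ and the population is not normal, its first non-zero cumulant tensor of order at least three has odd order and rank one.*

(d) *If $\mathbf s_1=\mathbf T^{1/2}\mathbf x_1$, where $\mathbf T$ is non-singular and $\mathbf x_1$ has independent coordinates, then at most one coordinate of $\mathbf x_1$ is non-normal.*

**Remark 1.** For $p=1$, Theorems 1 and 2(a) determine all finite initial strings of cumulants of standardized $n$-exact laws near the normal string: the odd cumulants are free, and the even ones are functions of them. By Theorem 2(d), in the model of [9] with $p\ge2$ and non-singular $\mathbf T$, only normal populations are exact.

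**Remark 2.** By Theorem 2(b), the common law in Theorem 1 is not Wishart, so Theorem 1 does not answer the $\chi^2$ question above. We also do not classify multivariate exact populations with dependent coordinates beyond what Theorem 2 states.

Finally, we fix the statistic and let the population vary. Minors of all orders are allowed below, the minor of order zero being $1$.

**Theorem 3.** *Let $\phi$ be a continuous real function on the set of non-negative definite $p\times p$ matrices of rank at most $N$. Then*
$$E\phi(n\mathcal S_n)=E\phi(N\mathbf S_N)\tag{1.2}$$
*for every finitely supported population with mean zero if and only if $\phi$ is a linear combination of minors. In that case (1.2) holds for every population with mean zero and finite second moments.*

**Remark 3.** The "if" part is the classical formula for the expected generalized variance (see [13]). It gives $E\det(z\mathbf I-n\mathcal S_n)=E\det(z\mathbf I-N\mathbf S_N)$ with no structural assumption. The content of Theorem 3 is the converse.

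Sections 2, 3 and 4 contain the proofs of Theorems 1, 2 and 3. Throughout, $\theta=\sqrt{N/n}$, $\mathbf P=\mathbf I-\frac1n\mathbf 1\mathbf 1^T$, and $c,C$ are positive constants that may depend on $n$.

## 2. Proof of Theorem 1

We first solve (1.1) for a complex measure close to the point mass $\delta_0$, and then turn that measure into a probability density. The linearized equation has infinitely many log-periodic obstructions, of the kind that occurs in Linnik's theory of identically distributed linear forms (see [8]). We remove them by means of the term that is quadratic in the odd part of the measure. For this the odd part is given a jump at the origin and is spread over many separated scales.

A zero of a $C^1$ map between Banach spaces is called *regular* if the derivative there is onto. We use the following form of Graves' theorem [5]: given a small ball about a regular zero, every map that is sufficiently close in $C^1$ on that ball also has a regular zero in it.

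### 2.1. Reduction to complex measures

For $\xi\in\mathbb R^n$ let $k(\xi)=|\mathbf P\xi|$. For finite complex measures on $\mathbb R$, let $J(\mu_1,\dots,\mu_n)$ be the image $k_*(\mu_1\otimes\dots\otimes\mu_n)$. Let $J'(\mu_1,\dots,\mu_N)$ be the image of $\mu_1\otimes\dots\otimes\mu_N$ under the Euclidean norm. We identify integrable functions with measures and write $m_j(\mu)=\int\xi^j\,d\mu$.

We shall find $\nu=\delta_0+\mathrm i\varepsilon u+\varepsilon^2e$, with $u\neq0$ real and odd and $e$ real and even, such that
$$J(\nu,\dots,\nu)=J'(\nu,\dots,\nu),\qquad m_0(\nu)=1,\quad m_1(\nu)=0,\qquad\int \exp(\xi^2)\,d|\nu-\delta_0|=O(\varepsilon).\tag{2.1}$$
Suppose this has been done. Let $\sigma^2=1+m_2(\nu)$, let $\varphi_\sigma$ be the $N(0,\sigma^2)$ density, and put
$$f(x)=\int\varphi_\sigma(x-\mathrm i\xi)\,d\nu(\xi)=\varphi_\sigma(x)H(x),\qquad H(x)=\int \exp\Big(\frac{\mathrm i\xi x+\xi^2/2}{\sigma^2}\Big)d\nu(\xi).$$
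The function $H$ is real and smooth, and $H-1$, $H'$ and $H''$ are uniformly $O(\varepsilon)$. The moment generating function of $f$ is
$$\exp(\sigma^2t^2/2)\int \exp(\mathrm it\xi)\,d\nu(\xi).\tag{2.2}$$
Hence, for small $\varepsilon$, $f$ is a probability density with mean zero and variance one which satisfies (b). It is not symmetric, because $u\ne0$.

The Laplace transform of the non-central $\chi^2$ law, continued to imaginary means, gives for $t\ge0$
$$\int \exp(-t|\mathbf Px|^2)\prod_{j=1}^nf(x_j)\,dx=(1+2t\sigma^2)^{-N/2}\int\exp\Big(\frac{tk^2}{1+2t\sigma^2}\Big)\,dJ(\nu,\dots,\nu)(k).$$
The same formula with $J'$ holds for $x_1^2+\dots+x_N^2$. Thus $f$ is $n$-exact.

To prove (c) we may take $\mathbf T=\mathbf I$. After a choice of orthonormal basis in $\mathbf 1^\perp$, each side of (1.1) is the Gram matrix of $p$ independent vectors in $\mathbb R^N$, of which the last $p-1$ are standard normal. By rotation invariance its law depends only on the law of the length of the first vector. This proves (c).

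### 2.2. Multilinear estimates

Let $Dg=(\xi g)'$. Let $\mathcal X$ be the Banach space of real functions on $(0,\infty)$ whose weak derivatives satisfy
$$\|g\|=\sum_{j=0}^2\int_0^\infty|D^jg(k)|\exp(k^2)\,dk<\infty .$$
We use three classes of real functions on $\mathbb R$.

- $\mathcal E$ consists of the even functions whose restriction to $(0,\infty)$ is in $\mathcal X$.
- $\mathcal V$ consists of the odd functions in the Sobolev space $W^{1,1}$ supported in $1\le|\xi|\le\theta^{-3/2}$.
- A function is *admissible* if it is odd, has compact support, is smooth on $(0,\infty)$ up to the endpoint $0$, and vanishes on $G=(\frac1{2n},1)$. It may jump at the origin.

Elements of $\mathcal V$ have one derivative fewer than $\mathcal X$ requires. The next lemma recovers it from a second odd factor.

**Lemma 1.** *Let each $\mu_i$ be $\delta_0$, an element of $\mathcal E$ or $\mathcal V$, or a fixed admissible function, and suppose that not all are $\delta_0$. Then $J$ and $J'$ take values in $\mathcal X$ and are bounded in the arguments from $\mathcal E$ and $\mathcal V$.*

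**Proof.** By symmetry, $J'=0$ if there is an odd factor, and $J=0$ if the number of odd factors is odd. Euler's identity gives $DJ=\sum_iJ(\dots,D\mu_i,\dots)$, with $D\delta_0=0$, and likewise for $J'$. Since $k\le|\xi|$, this proves the lemma when no factor is in $\mathcal V$.

It remains to consider $J$ with a factor in $\mathcal V$ and at least two odd factors. Let $\mu=\mu_1\otimes\dots\otimes\mu_n$, and note that $\{k=0\}$ is a null set for $\mu$. We claim that at each point of the support with $k>0$, one of the following holds.

(i) For some $i$, the factor $\mu_i$ is in $\mathcal E$ or admissible, $|\xi_i|\ge c|\xi|$ and $|\partial_ik|\ge c$.

(ii) For some $i\ne j$, we have $\mu_i\in\mathcal V$, $|\xi_i|\ge c|\xi|$ and $|\partial_ik|,|\partial_jk|\ge c$. Moreover, either $\mu_j$ is odd, or $\mu_j\in\mathcal E$ and $|\xi_j|\ge c|\xi|$.

Indeed, the numbers $\partial_ik=(\xi_i-\bar\xi)/k$ form a unit vector with sum zero. They therefore have modulus at least $1/n$ at the largest and at the smallest coordinate. Replacing $\xi$ by $-\xi$ if necessary, assume that the largest coordinate $\xi_i$ also has the largest modulus. Then $\xi_i\ge1$, and (i) holds unless $\mu_i\in\mathcal V$.

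Suppose then that $\mu_i\in\mathcal V$, so that $|\xi|\le C$. Let $\xi_j$ be the smallest coordinate and fix a small $\gamma>0$. If $|\xi_j|\ge\gamma$, then (ii) holds. Otherwise
$$\frac1n-\gamma\le\bar\xi\le\frac Nn\theta^{-3/2}+\gamma=\theta^{1/2}+\gamma,$$
so $\bar\xi$ lies in a fixed compact subset of $G$. There is a second odd factor $\mu_l$, and $\xi_l\notin G$. Hence $|\partial_lk|\ge c$, and (ii) holds for the pair $i,l$. This proves the claim.

Conditions (i) and (ii) describe finitely many compact sets of pairs $(\xi/|\xi|,\nabla k)$. Take a smooth partition of unity in these variables, subordinate to the same conditions with $c/2$ in place of $c$. Call a function *tame* if its derivatives of each order $r\ge0$ are $O(k^{-r})$. The members $\chi$ of the partition are tame. If $|\partial_ik|\ge c/2$ on the support of $\chi$, integration by parts gives
$$Dk_*(\chi\mu)=k_*\,\partial_i\Big(\frac{k\chi}{\partial_ik}\,\mu\Big)=k_*(\chi_1\mu+\chi_2k\,\partial_i\mu),\tag{2.3}$$
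where $\chi_1,\chi_2$ are tame and vanish off the support of $\chi$.

Apply this twice in $\xi_i$ in case (i), and once in each of $\xi_i,\xi_j$ in case (ii). A differentiated factor $g\in\mathcal E$ is evaluated where $k\le C|\xi_l|$, with $\xi_l$ its variable, so it is controlled by $g$, $Dg$ and $D^2g$. The same holds for an admissible factor in case (i). In case (ii), $k$ is bounded and each odd factor is differentiated at most once, which gives a finite measure. All resulting measures have a density in $\xi_i$, and $\partial_ik\ne0$, so their images are absolutely continuous. $\square$

### 2.3. The linear term

The part of $J-J'$ that is linear in $e$ is
$$Le=nJ(e,\delta_0,\dots,\delta_0)-NJ'(e,\delta_0,\dots,\delta_0)=-2N(I-A)e,$$
where $e$ is restricted to $(0,\infty)$ and $Ag(k)=\theta^{-3}g(k/\theta)$. Let $\mathbb T=\mathbb R/(\log\theta)\mathbb Z$ and $\mathcal Y=W^{2,1}(\mathbb T)$. Define $\Pi g$ as the image in $\mathbb T$ of $k^2g(k)\,dk$ under the logarithm, that is,
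$$\Pi g(\log k)=k^3\sum_{j\in\mathbb Z}A^jg(k).$$

**Lemma 2.** *The map $\Pi:\mathcal X\to\mathcal Y$ is bounded and onto, and its kernel is $L\mathcal E$.*

**Proof.** Boundedness follows from $(\Pi g)'=\Pi(Dg+2g)$. Choose a smooth $\chi_0$ supported in $[\theta,\theta^{-1}]$ such that the functions $\chi_j(k)=\chi_0(\theta^jk)$ sum to one. Then $\chi_0(k)k^{-3}y(\log k)$ is a preimage of $y\in\mathcal Y$. Also $\Pi A=\Pi$, so $\Pi L=0$.

Let $g_j=\chi_jg$, so that $\sum\|g_j\|\le C\|g\|$. The operator $A$ commutes with $D$. For $j>0$, since $1-\theta^2=1/n$,
$$\sum_{l=1}^j\|A^lg_j\|\le C\theta^{-2j}\exp(-\theta^{2-2j}/n)\|g_j\|\le C\|g_j\|.$$
For $j\le l<0$ we have $\|A^lg_j\|\le C\theta^{2|l|}\|g_j\|$. By telescoping, $g_j-A^jg_j=(I-A)h_j$ with $\|h_j\|\le C\|g_j\|$. Summing over $j$ gives
$$g-\chi_0(k)k^{-3}\Pi g(\log k)\in(I-A)\mathcal X,$$
which completes the proof. $\square$

### 2.4. The quadratic term

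For odd $u,w$ put $B(u,w)=J(u,w,\delta_0,\dots,\delta_0)$ and $\beta=\Pi B$. In this term
$$k^2=\theta^2(\xi^2+\eta^2)-2\xi\eta/n,$$
and therefore
$$\int_{\mathbb T}\beta(u,w)=-\frac2n\,m_1(u)m_1(w).\tag{2.4}$$
Let $\mathcal Y_0$ be the subspace of $\mathcal Y$ with integral zero. We seek a regular zero of $u\mapsto\beta(u,u)\in\mathcal Y_0$ among functions with $m_1(u)=0$.

Fix an admissible $a$ supported in $|\eta|\le\frac1{2n}$, with $a(0+)\ne0$ and $m_1(a)=1$.

**Lemma 3.** *The range of $\beta(a,\cdot):\mathcal V\to\mathcal Y$ is closed and has finite codimension.*

**Proof.** On the support of $a(\eta)v(\xi)$, both partial derivatives of $k$ are bounded away from zero. At $\eta=0$ we have $k/\partial_\eta k=-N\xi$. Integration by parts in $\eta$, as in (2.3), gives
$$DB(a,v)=-2Na(0+)\,J(\xi v,\delta_0,\dots,\delta_0)+k_*\big(q(\xi,\eta)v(\xi)\big),$$
where $q$ is smooth up to $\eta=0$ from each side. One further integration by parts in each variable shows that the last term is bounded from $\mathcal V$ to $\mathcal X$. So is $B(a,\cdot)$.

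The embedding $\mathcal Y\subset W^{1,1}(\mathbb T)$ is compact. Hence the operator $v\mapsto\beta(a,v)'$, from $\mathcal V$ to $W^{1,1}(\mathbb T)$, differs by a compact operator from a non-zero multiple of $v\mapsto\Pi J(\xi v,\delta_0,\dots,\delta_0)$. The latter is onto, because the logarithmic length of $[1,\theta^{-3/2}]$ exceeds the length of $\mathbb T$.

A compact perturbation of a surjection has range of finite codimension. Since differentiation on $\mathbb T$ has a one-dimensional kernel, so does $\beta(a,\cdot)$. An operator range of finite codimension is closed. $\square$

For $R$ an integer power of $\theta$, let $w_R(\xi)=R^{-2}w(\xi/R)$. Then
$$m_j(w_R)=R^{j-1}m_j(w),\qquad\beta(u_R,w_R)=\beta(u,w).$$
Let $\mathcal D$ be the set of odd functions in $C_c^\infty(\mathbb R\setminus\{0\})$. If $w\in\mathcal D$, then $w_R$ is admissible for large $R$.

**Lemma 4.** *There is a linear map $\Lambda$ of $\mathcal D$ onto $C^\infty(\mathbb T)$ such that $\int\Lambda w=-\frac2nm_1(w)$ and, as $R\to\infty$,*
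$$\beta(u,w_R)\to m_1(u)\Lambda w\quad\text{in }\mathcal Y.$$
*The convergence is uniform over odd $u$ that are bounded in $L^1$ and supported in a fixed compact set.*

**Proof.** The $\mathcal Y$-valued function $K(\eta)=\Pi J(\delta_\eta,w,\delta_0,\dots,\delta_0)$ is smooth near $\eta=0$, since there $\partial_\xi k\ne0$ on the support of $w$. As $\int u=0$,
$$\beta(u,w_R)=R\int u(\eta)K(\eta/R)\,d\eta=m_1(u)K'(0)+O(R^{-1}).$$
Put $\Lambda w=K'(0)$. For smooth $\psi$ on $\mathbb T$, differentiating $\int k^2\psi(\log k)w(\xi)\,d\xi$ at $\eta=0$ gives
$$\int\psi\,\Lambda w=-\frac2n\int\xi w(\xi)\Big(\psi+\frac12\psi'\Big)(\log|\xi|)\,d\xi .$$
Every smooth function on $\mathbb T$ is the image under $\log|\xi|$ of some $\xi w(\xi)\,d\xi$. The operator $y\mapsto y-y'/2$ is invertible on $C^\infty(\mathbb T)$. Hence $\Lambda$ is onto. $\square$

We now construct the regular zero in three steps.

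*Step 1: surjectivity.* Let $\mathcal V_0=\{v\in\mathcal V:m_1(v)=0\}$. By Lemma 3 and (2.4), $\beta(a,\mathcal V_0)$ is closed and of finite codimension in $\mathcal Y_0$. Smooth functions are dense in $\mathcal Y_0$. By Lemma 4, a complement is therefore spanned by finitely many functions $\Lambda w^l$ with $m_1(w^l)=0$. For a fixed large $R$, the functions $\beta(a,w^l_R)$ also span a complement. Let $\mathcal W$ be the sum of $\mathcal V_0$ and the span of the $w_R^l$. Then $\beta(a,\cdot)$ maps $\mathcal W$ onto $\mathcal Y_0$.

*Step 2: cancellation.* The function $\beta(a,a)$ is smooth, because every $D^ja$ is integrable. Choose $w\in\mathcal D$ with $\Lambda w=-\beta(a,a)$. By (2.4), $m_1(w)=-1$. Thus
$$u=a+\frac1M\sum_{j=1}^Mw_{R^j}$$
has $m_1(u)=0$. By Lemma 4, as $R\to\infty$,
$$\beta(u,u)\to\beta(a,a)+2\Lambda w+\frac1M\beta(w,w)-\frac{M-1}M\Lambda w=\frac{\beta(w,w)+\Lambda w}M.$$
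Also $\beta(u,\cdot)\to\beta(a,\cdot)$ in operator norm on $\mathcal W$, since $m_1$ vanishes on $\mathcal W$.

Take $M$ large and then $R$ large. On the unit ball of $\mathcal W$, the map $v\mapsto\beta(u+v,u+v)$ is then as close as we wish in $C^1$ to $2\beta(a,v)+\beta(v,v)$. The latter has a regular zero at $0$, so the former has a regular zero. Fix this $u$.

*Step 3: moments.* Choose $z^3,z^5,\dots,z^d\in\mathcal D$ such that, for odd $l\le d$, $m_l(z^j)$ is $1$ if $l=j$ and $0$ otherwise. For $v\in\mathcal W$ and $\mathbf b=(b_3,b_5,\dots,b_d)$ put
$$U(v,\mathbf b)=u+v+\sum_{j=3,5,\dots,d}\big(b_j-m_j(u+v)\big)R^{1-j}z_R^j ,$$
with a new parameter $R$. Then $m_1(U)=0$ and $m_j(U)=b_j$. By Lemma 4 and the dilation invariance of $\beta$,
$$\beta(U,U)=\beta(u+v,u+v)+O(R^{-2})$$
in $C^1$ on bounded sets. Fix $R$ so large that $v\mapsto\beta(U,U)\in\mathcal Y_0$ has a regular zero whenever $\max|b_j|\le1$. Note that $U\ne0$, because $U(0+)=a(0+)$.

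### 2.5. Completion of the proof

Choose $\omega\in\mathcal X$ with $\int\omega=0$ and $\int k^2\omega=1$. For $\nu=\delta_0+\mathrm i\varepsilon U(v,\mathbf b)+\varepsilon^2e$ and $\lambda\in\mathbb R$, define
$$\Phi_\varepsilon(e,v,\mathbf b,\lambda)=\varepsilon^{-2}\big[J(\nu,\dots,\nu)-J'(\nu,\dots,\nu)\big]-\lambda\omega .$$
The atoms at zero cancel, and the terms of odd degree in $U$ vanish. By Lemma 1, $\Phi_\varepsilon$ is thus a continuous real polynomial in all its variables, including $\varepsilon$, with values in $\mathcal X$. At $\varepsilon=0$,
$$\Phi_0=Le-\binom n2B(U,U)-\lambda\omega .$$
Suppose that $\max|b_j|\le1$. By Step 3 and Lemma 2, $\Phi_0$ has a zero with $\lambda=0$. The derivative in $(e,v,\lambda)$ is onto there: the variable $e$ gives $\ker\Pi$, the variable $v$ gives $\mathcal Y_0$ after applying $\Pi$, and $\Pi\omega\notin\mathcal Y_0$.

For $j=3,5,\dots,d$, let $\kappa_j(\nu)$ be the $j$th derivative at zero of $\log\int \exp(\mathrm it\xi)\,d\nu$. Then $\varepsilon^{-1}\kappa_j(\nu)$ extends smoothly to $\varepsilon=0$, with value $(-1)^{(j+1)/2}b_j$. Consequently, for any $t_3,\dots,t_d\in[-1,1]$, the system
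$$\Phi_\varepsilon=0,\qquad\varepsilon^{-1}\kappa_j(\nu)=t_j\quad(j=3,5,\dots,d)$$
has a regular zero when $\varepsilon=0$. By Graves' theorem and compactness of the cube, it has a solution for all small $\varepsilon$ and all such $t_j$. These solutions lie in a fixed bounded set.

Integrating $\Phi_\varepsilon=0$ gives $m_0(\nu)^n=m_0(\nu)^N$, so $m_0(\nu)=1$. Since $m_1(\nu)=0$, both $J(\nu,\dots,\nu)$ and $J'(\nu,\dots,\nu)$ have second moment $Nm_2(\nu)$. Integrating against $k^2$ therefore gives $\lambda=0$. Thus (2.1) holds. By (2.2), the cumulants of $f$ of orders $3,5,\dots,d$ are $\varepsilon t_j$. Theorem 1 follows on taking $\varepsilon=\varepsilon_0$ small and $t_j=c_j/\varepsilon_0$. $\square$

## 3. Proof of Theorem 2

Every linear image of an exact population is exact. The assertions about moments, and part (b), therefore reduce to a real variable $X$ of variance one. Taking expectations in (1.1) gives $EX=0$. The comparison of the first non-normal moments below follows the approach of [1] and [12] to the $\chi^2$ problem.

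### 3.1. Finiteness of moments

Let $\hat f$ be the characteristic function of $X$ and put $g(s)=1-E\exp(-s^2X^2/2)$. Let $\mathbf z$ be standard normal in $\mathbb R^n$ and $\mathbf y=\mathbf P\mathbf z$. Taking Laplace transforms in (1.1) gives
$$E\prod_{j=1}^n\hat f(sy_j)=E\prod_{j=1}^N\hat f(sz_j).$$
Suppose that $EX^{2m}<\infty$ with $m\ge1$, and expand both products in the factors $\hat f-1$. The linear terms are $-ng(\theta s)$ and $-Ng(s)$. Each factor $\hat f(t)-1$ is $O(t^2)$, and equals a polynomial up to $O(t^{2m})$. Hence each nonlinear term is a polynomial in $s$ up to $O(s^{2m+2})$.

Let $r(s)=o(s^{2m})$ be the remainder in the Taylor expansion of $g$ to order $2m$. Since $r$ is even, it follows that $Nr(s)-nr(\theta s)=O(s^{2m+2})$, that is,
$$\frac{r(s)}{s^2}-\frac{r(\theta s)}{(\theta s)^2}=O(s^{2m}).$$
Summing along $s,\theta s,\theta^2s,\dots$ gives $r(s)=O(s^{2m+2})$. The Taylor remainder of $\exp(-x)$ has constant sign for $x\ge0$, so Fatou's lemma yields $EX^{2m+2}<\infty$. By induction all moments are finite.

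### 3.2. An identity of power series

Return to dimension $p$, and let $\boldsymbol\Sigma$ be the covariance matrix. As formal power series, write
$$E\exp(\mathbf t^T\mathbf s_1)=\exp(\mathbf t^T\boldsymbol\Sigma\mathbf t/2)F(\mathbf t),\qquad F=1+F_3+F_4+\cdots,$$
with $F_j$ homogeneous of degree $j$. The population is normal if and only if $F=1$.

Choose $\mathbf v_1,\dots,\mathbf v_n\in\mathbb R^N$ with Gram matrix $\mathbf P$. Then $n\mathcal S_n=\mathbf Y\mathbf Y^T$, where $\mathbf Y=\sum_j\mathbf s_j\mathbf v_j^T$. Let $\mathbf O$ be an independent Haar orthogonal matrix. The law of $\mathbf Y\mathbf O$ is determined by that of $\mathbf Y\mathbf Y^T$. So (1.1) implies, for every $p\times N$ matrix $\mathbf A$,
$$E\prod_{j=1}^nF(\mathbf A\mathbf O\mathbf v_j)=E\prod_{j=1}^NF(\mathbf A\mathbf O\mathbf e_j).$$
Here the $\mathbf e_j$ are the coordinate vectors, and the common factor $\exp(\operatorname{tr}\mathbf A^T\boldsymbol\Sigma\mathbf A/2)$ has been cancelled.

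Average each homogeneous term over matrices $\mathbf A$ with independent $N(0,\boldsymbol\Gamma)$ columns. For i.i.d. $\mathbf z_j\sim N(0,\boldsymbol\Gamma)$ and $\mathbf y_j=\mathbf z_j-\bar{\mathbf z}$, we obtain
$$E\prod_{j=1}^nF(\mathbf y_j)=\big(EF(\mathbf z_1)\big)^N\quad\text{for every }\boldsymbol\Gamma\ge0.\tag{3.1}$$
In degree $2m$ this expresses $(N-n\theta^{2m})EF_{2m}(\mathbf z_1)$ through terms of lower degree. The coefficient is positive for $m\ge2$. Taking $\boldsymbol\Gamma$ of rank one, we see that $F_{2m}$ is determined by the lower terms. This proves the first assertion of (a), and gives $\kappa_4=0$.

If the population is not normal, it also follows that the first non-zero $F_d$ has odd degree, and that the even terms of degree below $2d$ vanish. The form $d!F_d$ is the cumulant of order $d$. In degree $2d$, (3.1) reads
$$(N-n\theta^{2d})EF_{2d}(\mathbf z_1)=\binom n2E\,F_d(\mathbf y_1)F_d(\mathbf y_2).\tag{3.2}$$

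### 3.3. Proofs of (a) and (b)

Let $p=1$ and $F_j=f_jt^j$. For standard normal $z,z'$ with correlation $\rho$, expansion in Hermite polynomials gives
$$E(zz')^d=Ez^{2d}\sum_{l=1,3,\dots,d}\pi_l\rho^l,$$
where $\pi_l>0$, $\sum\pi_l=1$ and
$$(l+2)(l+1)\pi_{l+2}=(d-l)^2\pi_l.\tag{3.3}$$
The correlation of $y_1$ and $y_2$ is $-1/N$. Thus (3.2) becomes
$$f_{2d}=-\tfrac12\gamma_d(1/N)f_d^2,\qquad\gamma_d(x)=\frac{\sum_l\pi_lx^{l-1}}{(1+x)^{d-1}-1}.\tag{3.4}$$

If $\kappa_3\ne0$, then $d=3$, $\pi_1=3/5$ and $\gamma_3(1/N)\ge N/5$. Hence
$$9=(EX^4)^2\le EX^6=15+720f_6=15-10\gamma_3(1/N)\kappa_3^2 ,$$
so $\kappa_3^2\le3/N$. This completes (a).

A non-normal exact law is not symmetric, because $d$ is odd. If the common law in (1.1) is $\chi^2_N$, Laplace transforms show that $X^2$ is $\chi_1^2$. Then $f_{2d}=0$, contradicting (3.4).

For the assertion on two sample sizes, it suffices by (3.4) to show that $\gamma_d$ is strictly decreasing on $(0,1]$. Let $y$ and $V$ be the mean and variance of $l$ under weights proportional to $\pi_lx^l$. By (3.3),
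$$y(y-1)+V=x^2\big((d-y)^2+V\big).$$
Since $x\le1$, this gives $y-1\le x(d-y)$, or equivalently $y-1\le(d-1)x/(1+x)$. Therefore
$$\frac{x\gamma_d'(x)}{\gamma_d(x)}=y-1-\frac{(d-1)x(1+x)^{d-2}}{(1+x)^{d-1}-1}<0 .$$

### 3.4. Proofs of (c) and (d)

Let $\mathbf z,\mathbf z'$ be jointly normal, each with covariance $\boldsymbol\Gamma$, and with cross-covariance $\rho\boldsymbol\Gamma$, where $\rho=-1/N$. Differentiating the expectation of a polynomial in $(\mathbf z,\mathbf z')$ with respect to $\boldsymbol\Gamma$, in the direction $\mathbf a\mathbf b^T+\mathbf b\mathbf a^T$, amounts to applying
$$D_{ab}=\partial_a\partial_b+\partial_a'\partial_b'+\rho(\partial_a\partial_b'+\partial_a'\partial_b)$$
inside the expectation. A direct calculation gives
$$D_{aa}D_{bb}-D_{ab}^2=(1-\rho^2)(\partial_a\partial_b'-\partial_b\partial_a')^2 .$$
This operator annihilates functions of $\mathbf z$ alone. Apply it to (3.2), and then put $\boldsymbol\Gamma=\mathbf t\mathbf t^T$. For $n\ge3$ we have $0<|\rho|<1$, and we obtain
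$$\partial_a^2F_d\,\partial_b^2F_d=(\partial_a\partial_bF_d)^2\quad\text{at every }\mathbf t,\text{ for all }\mathbf a,\mathbf b.$$
So the Hessian of $F_d$ has rank at most one. By Euler's identity its range contains $\nabla F_d$. Where $\nabla F_d\ne0$, all its derivatives are therefore parallel to it, and its direction is locally constant. Thus the polynomial $F_d$ depends on a single linear form, which proves (c).

For (d) we may take $\mathbf T=\mathbf I$. Suppose that the first two coordinates are non-normal, with first non-normal cumulants of odd orders $d_1$ and $d_2$. Put $\boldsymbol\Gamma=\mathbf t\mathbf t^T$ in (3.1) and compare the coefficients of $t_1^{d_1}t_2^{d_2}$. With the scalar variables of Section 3.1, this gives
$$\sum_{i,j=1}^nE\,y_i^{d_1}y_j^{d_2}=N\,Ez_1^{d_1+d_2}.$$
The terms with $i\ne j$ are negative, by the Hermite expansion. The others sum to $n\theta^{d_1+d_2}Ez_1^{d_1+d_2}$, which is smaller than the right-hand side. This is a contradiction. $\square$

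## 4. Proof of Theorem 3

We start with sufficiency. Let $\mathbf X=(\mathbf s_1,\dots,\mathbf s_n)$, and let $\mathbf Q$ be any orthogonal projection of rank $N$. For index sets $I,J$ of size $\ell$, the Cauchy–Binet formula gives
$$\det(\mathbf X\mathbf Q\mathbf X^T)_{IJ}=\sum_{K,K'}\det\mathbf X_{IK}\,\det\mathbf Q_{KK'}\,\det\mathbf X_{JK'} .$$
A term with $K\ne K'$ is linear in some observation, so it has mean zero. The expectation is therefore $\ell!\binom N\ell\det\boldsymbol\Sigma_{IJ}$, which does not depend on $\mathbf Q$.

For the converse, we first show that $\phi$ is a polynomial. We use polarization, as in the theory of complete families of distributions (see [6]). By (1.2),
$$\int\big[\phi(n\mathcal S_n)-\phi(N\mathbf S_N)\big]\,d\mu^{\otimes n}=0$$
for every finitely supported positive measure $\mu$ with zero first moment. These measures form a convex cone, which spans all finitely supported signed measures with zero first moment. The associated symmetric $n$-linear form therefore vanishes on the latter.

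Evaluate this form at $\mu_j=\delta_{\mathbf x_j+\mathbf a}-2\delta_{\mathbf x_j}+\delta_{\mathbf x_j-\mathbf a}$. The terms coming from $\mathbf S_N$ vanish, because each omits one variable and $\mu_j$ has mass zero. Put $\psi(\mathbf Y)=\phi(\mathbf Y\mathbf Y^T)$ on $\mathbb R^{p\times N}$, and let the step tend to zero. Since $\psi$ is invariant under right rotations, we obtain in the sense of distributions
$$\prod_{j=1}^n\partial^2_{\mathbf a(\mathbf O\mathbf v_j)^T}\,\psi=0\qquad(\mathbf a\in\mathbb R^p,\ \mathbf O\in O(N)).$$

The symbols of these operators are $\prod_j(\mathbf a^T\mathbf Z\mathbf O\mathbf v_j)^2$. Their only common complex zero is $\mathbf Z=0$: if $\mathbf a^T\mathbf Z\ne0$, every factor is non-zero for almost every $\mathbf O$. By Hilbert's Nullstellensatz, the ideal they generate contains a power of each entry of $\mathbf Z$. Hence $\psi$ is a polynomial. By the first fundamental theorem for the orthogonal group [4, Ch. 5], it is a polynomial in $\mathbf Y\mathbf Y^T$.

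The polynomials on symmetric matrices that satisfy (1.2) form a space invariant under $\mathbf W\mapsto\mathbf A\mathbf W\mathbf A^T$, for $\mathbf A\in GL_p$. We use the classical decomposition of this action [4, Ch. 5]. The polynomial ring is a direct sum of pairwise inequivalent irreducible subspaces, generated by
$$\Delta_1^{r_1}\cdots\Delta_p^{r_p},\qquad r_1,\dots,r_p\ge0,$$
where $\Delta_j$ is the leading principal minor of order $j$. The solution space is thus a sum of some of these subspaces.

Consider a non-constant generator that satisfies (1.2), and let $\ell$ be its largest index with $r_\ell>0$. If $\ell>N$, its subspace vanishes on matrices of rank at most $N$ and may be ignored. If $\ell\le N$, use the population that takes each of the values $\pm\mathbf e_1,\dots,\pm\mathbf e_\ell$ with probability $\varepsilon/2$, and is zero otherwise.

The generator vanishes unless all $\ell$ directions occur in the sample. If each occurs exactly once, then $\Delta_j(N\mathbf S_N)=1$ and $\Delta_j(n\mathcal S_n)=1-j/n$ for $j\le\ell$. Comparing the terms of order $\varepsilon^\ell$ in (1.2) gives
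$$\frac{n!}{(n-\ell)!}\prod_{j=1}^\ell\Big(1-\frac jn\Big)^{r_j}=\frac{N!}{(N-\ell)!},\qquad\text{that is,}\qquad\prod_{j=1}^\ell\Big(1-\frac jn\Big)^{r_j}=1-\frac\ell n .$$
This forces $r_\ell=1$ and $r_j=0$ for $j<\ell$. By the Cauchy–Binet formula, the subspace generated by $\Delta_\ell$ consists of linear combinations of minors of order $\ell$. $\square$
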